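# The Price of Local Utility Measurements: Sharp Convergence Constants for Two-Player and Ring Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** Arslan and Shamma showed that, in games with pairwise utilities, derivative action play has the same mean dynamics whether players measure opposing actions or only their own rewards. We show that the two kinds of measurement nevertheless permit different speeds of learning. Speed is measured by the Kullback–Leibler divergence of the strategies from a regular, completely mixed equilibrium, summed over $K$ stages. With action measurements, the least growth possible for an uncoupled rule is $c_A\log K$, where $c_A$ is given by principal angles in the Fisher metric. This holds for any number of players, with or without smoothing. With noise-free utility measurements, we find the corresponding constant $c_U$ for convergent play in non-smoothed two-player games and $n$-player ring games. The ratio $c_U/c_A$ is $n-1$ times an average of inverse squared maximal correlations. It is close to $(n-1)(m-1)$ in a family of $m$-action games covered by the theorems of Arslan and Shamma. For each rule, the lower bounds hold almost surely for almost every choice of private action bonuses. Explicit rules come arbitrarily close to both constants.

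## I. OVERVIEW

A learning rule is *uncoupled* if no player uses the utility function of another. Hart and Mas-Colell [2] showed that this restriction can prevent convergence to a mixed Nash equilibrium, and Shamma and Arslan [3] showed that derivative action can restore it. Arslan and Shamma [1] then dispensed with the observation of actions. When utilities are sums of pairwise terms, their reward-based algorithms obey essentially the same differential equations as the action-based ones, and converge with positive probability under the same conditions. Learning from realized rewards has since been extended to regular mixed equilibria of general finite games [4].

This paper asks whether the equivalence extends from stability to speed. A mixed equilibrium depends on information that is scattered among the players, and they can convey it only through their actions. Doing so generally requires departures from equilibrium play. We compute the least total departure, measured in relative entropy, for regular completely mixed equilibria.

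- With action measurements, the optimal growth is $c_A\log K$ (Theorems 3.1 and 3.2). It is approached by gradient play around a modified empirical frequency.
- With utility measurements, the same constant is available when rewards reveal all actions. In non-smoothed two-player and ring games, the optimal constant for convergent play is $c_U=\frac12(n-1)(m-1)\sum_i\eta_i^{-1}$ (Theorems 4.1 and 4.2). Here $\eta_i\le1$ measures how much player $i$'s reward reveals. In these games $c_A=\frac12n(m-1)$.

The lower bounds allow unlimited memory and computation. They hold along sample paths, so they also apply to rules that converge only with positive probability. They exclude a null set of games, which is unavoidable because a rule may play one fixed profile forever.

Communication lower bounds for learning in games go back to [5], [6], which count the bits or stages needed to find an equilibrium. For zero-sum games with noisy rewards, [7] proves a worst-case lower bound of order $k^{-1/4}$ on the last iterate, and an $O(1/k)$ upper bound on relative entropy in the smoothed game. Game-dependent logarithmic lower bounds are given in [8], [9] for zero-sum games with noisy rewards and a pure equilibrium. The lower bounds in [7]–[9] come from uncertainty about payoffs, whereas ours persist when all players know their own utilities exactly. To our knowledge, neither optimal constant was previously known.

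Several ideas are borrowed. The price of $\frac12\log K$ per real parameter is that of Rissanen [10]. The product form of posteriors is the rectangle property of communication complexity, also used in [6]. The ring argument is related to network coding bounds for directed cycles [11]. Maximal correlation as a local contraction coefficient appears in [12]. The two constructions draw on feedback signaling [13] and on orthogonal signaling at minimum cost [14].

**Notation**

— $\Delta(m)$ is the simplex in $\mathcal R^m$, with vertices $\mathbf v^\ell$. For an action profile $a$, $\mathbf v^a=(\mathbf v^{a_1},\dots,\mathbf v^{a_n})$.

— Subscripts index players and superscripts index actions. For a set $S$ of actions, $v(S)=\sum_{\ell\in S}v^\ell$.

— $T_i=\{v\in\mathcal R^{m_i}:\mathbf 1^Tv=0\}$ is viewed as a subspace of $T=T_1\oplus\dots\oplus T_n$, and $d=\dim T$.

— $|\cdot|$ is the Euclidean norm. For a completely mixed profile $\theta$, the Fisher inner product is $\langle v,w\rangle_\theta=\sum_{i,\ell}v_i^\ell w_i^\ell/\theta_i^\ell$, with norm $\|\cdot\|_\theta$.

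— $\mathrm{KL}(p\|\theta)=\sum_{i,\ell}p_i^\ell\log(p_i^\ell/\theta_i^\ell)$, with natural logarithms.

— $C$ denotes a constant that may change from line to line, and $r_K=K^{-1/2}\log K$.

## II. SETUP

### A. Matrix Games and Regular Equilibria

There are $n\ge2$ players. Player $i$ has $m_i\ge2$ actions and a utility function $U_i(a)$. Fix a smoothing parameter $\tau\ge0$, so that player $i$ maximizes expected utility plus $\tau$ times the entropy of its strategy. Let $G_i(x_{-i})$ be the vector of expected rewards of its actions, and let $F_i(x)$ be the Euclidean projection onto $T_i$ of
$$G_i(x_{-i})-\tau\log x_i .$$
The completely mixed equilibria are the interior zeros of $F=(F_1,\dots,F_n)$. A *regular equilibrium* is such a zero $\theta$ at which the Jacobian $J=F'(\theta):T\to T$ is invertible.

For $b\in T$, the game $U+b$ has utilities $U_i(a)+b_i^{a_i}$. We call $b_i$ the *bonus* of player $i$. Adding bonuses replaces $F$ by $F+b$ and preserves the pairwise structure assumed in [1].

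### B. Learning Rules and Their Cost

At stage $k=0,1,\dots$, the players independently draw actions $a_i(k)$ from strategies $p_i(k)$. We consider two classes of rules.

- In an *action measurement rule*, $p_i(k)$ is a Borel function of $U_i$ and all past action profiles.
- In a *utility measurement rule*, $p_i(k)$ is a Borel function of the past pairs $(a_i(l),U_i(a(l)))$.

The second class is contained in the first. Rules may differ among players and may depend on $n$, the $m_i$, and $\tau$. Additional random seeds do not affect the lower bounds, since one can condition on them.

The *cost* of play relative to an equilibrium $\theta$ is
$$D(K)=\sum_{k<K}\kappa(k),\qquad \kappa(k)=\mathrm{KL}(p(k)\|\theta).$$
We write $D_i(K)$ for the contribution of player $i$. For $\tau>0$, $\tau D_i(K)$ is exactly the smoothed utility that player $i$'s strategies forgo against $\theta_{-i}$. A lower bound $c$ on $\limsup D(K)/\log K$ is also a lower bound on $\limsup k\kappa(k)$.

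For $\theta$ in a compact set of completely mixed profiles,
$$\tfrac12|p-\theta|^2\le \mathrm{KL}(p\|\theta)\le C|p-\theta|^2 .\tag{1}$$
The first inequality follows from Pinsker's and holds for all $\theta$. Moreover, $\mathrm{KL}(p\|\theta)=(\frac12+o(1))\|p-\theta\|_\theta^2$ as $p\to\theta$. If $a$ is drawn from $\theta$, a direct computation gives
$$\mathbf E\langle \mathbf v^a-\theta,v\rangle_\theta^2=\|v\|_\theta^2,\qquad v\in T.\tag{2}$$

### C. Empirical Frequencies

We use two standard facts. Hardy's inequality states that
$$\sum_{k=1}^K\Big|\frac1k\sum_{l<k}u(l)\Big|^2\le4\sum_{l<K}|u(l)|^2.$$
The martingale strong law [15, §§12.13–12.14] states that a square-integrable martingale with predictable variation $A_K$ is almost surely $o(A_K)+O(1)$. The next lemma is a simple case of the quadratic strong law (cf. [16]).

**Lemma 2.1:** *Let $\xi(k)$ be bounded martingale differences in a Euclidean space, with $\limsup_k\mathbf E[|\xi(k)|^2\mid\text{past}]\le\sigma^2$ almost surely. Let $s(k)=\sum_{l<k}\xi(l)$. Then almost surely*
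$$\sum_{k=1}^K|s(k)/k|^2\le(\sigma^2+o(1))\log K.$$

*Proof:* Summing the increments of $|s(k)|^2/k$ gives
$$R_K:=\sum_{k=1}^K\frac{|s(k)|^2}{k(k+1)}\le|s(1)|^2+\sum_{k=1}^K\frac{|\xi(k)|^2}{k+1}+2\sum_{k=1}^K\frac{s(k)^T\xi(k)}{k+1}.$$
By the strong law, the first sum on the right is at most $(\sigma^2+o(1))\log K$, and the second is $o(R_K)+O(1)$. ∎

From now on, $\xi(k)=\mathbf v^{a(k)}-p(k)$ and $q(k)=\frac1k\sum_{l<k}\mathbf v^{a(l)}$. Then
$$q(k)-\theta=\frac{s(k)}k+\frac1k\sum_{l<k}(p(l)-\theta).$$
Lemma 2.1, Hardy's inequality, and (1) give, almost surely,
$$\sum_{k=1}^K|q(k)-\theta|^2\le16D(K)+(2n+o(1))\log K.\tag{3}$$
Also $|q(K)-\theta|\le|s(K)|/K+\sqrt{2D(K)/K}$. By Azuma's inequality and the Borel–Cantelli lemma, $|s(K)|/K=o(r_K)$. Hence, almost surely, for all large $K$,
$$D(K)\le\tfrac18(\log K)^2\quad\Longrightarrow\quad|q(K)-\theta|\le r_K.\tag{4}$$

## III. OPTIMAL LEARNING FROM ACTION MEASUREMENTS

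### A. The Optimal Constant

At a regular equilibrium $\theta$, let $V_i=J^{-1}T_i$. This is the space of directions in which the equilibrium moves when the bonus of player $i$ changes. Let $P_i$ and $Q_i$ be the projections of $T$ onto $T_i$ and $V_i$, orthogonal for $\langle\cdot,\cdot\rangle_\theta$. Define
$$c_A=\frac12\Big(d-\sum_i\operatorname{tr}(P_iQ_i)\Big)=\frac12\sum_{i,r}\sin^2\phi_{ir},\tag{5}$$
where the $\phi_{ir}$ are the principal angles between $T_i$ and $V_i$.

**Theorem 3.1:** *Fix a game $U$ and an action measurement rule. For Lebesgue almost every $b\in T$ and every regular equilibrium of $U+b$,*
$$\limsup_{K\to\infty}\frac{D(K)}{\log K}\ge c_A\quad\text{almost surely}.$$

The rule may be tailored to $U$, so only the bonuses need be private. By Fubini's theorem, each rule also obeys the bound in almost every game.

**Theorem 3.2:** *Let $\varepsilon>0$.*

1) *Given a game and one of its regular equilibria, there is an action measurement rule with the following property. In every sufficiently close game, almost surely, $p(k)$ converges to the nearby equilibrium and $\limsup D(K)/\log K\le c_A+\varepsilon$.*

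2) *There is a single action measurement rule that, in every game having a regular equilibrium, converges almost surely to one of them and satisfies the same bound.*

Always $0\le c_A\le d/2$, and $c_A=0$ exactly when $J$ is block diagonal. Thus information is free to the extent that equilibrium play would reveal it anyway. For matching pennies with payoffs $\pm1$, formula (5) gives $c_A=1/(1+\tau^2)$.

### B. Lower Bound Analysis

The proof of Theorem 3.1 has two main parts. The players must reveal about $\frac d2\log K$ nats of information. The cost can fall short of that amount by at most about $\frac12\sum_i\operatorname{tr}(P_iQ_i)\log K$.

*Step 1: Localization.* By the inverse function theorem, the regular equilibria lie on countably many smooth branches $\theta(b)$, and $c_A$ is continuous on each. Suppose that the theorem fails. Then there are a branch, a point $b^\circ$ with constant $c_A^\circ$, and a number $c\in(0,c_A^\circ)$ such that
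$$E=\{\limsup D(K)/\log K<c\}$$
has positive probability whenever $b$ is uniform on a sufficiently small cube around $b^\circ$. Cubes are taken in coordinates adapted to $T_1\oplus\dots\oplus T_n$.

Put $\theta^\circ=\theta(b^\circ)$ and $\theta=\theta(b)$. Take $J$, $P_i$, $Q_i$, and the Fisher inner product at $\theta^\circ$. Fix a closed ball $X$ of completely mixed profiles around $\theta^\circ$ on which $F$ is bi-Lipschitz. Let $\varepsilon,\delta>0$ be small. In this proof $C$ does not depend on $\varepsilon$, $\delta$, or $K$.

Choose an orthonormal basis $(e_{ir})_r$ of each $V_i$, and write
$$w=-J^{-1}(b-b^\circ)=\sum_{i,r}y_{ir}e_{ir}.$$
The coordinate $y_{ir}$ depends only on $b_i$. Take the cube small enough that $\theta\in X$, $|\theta-\theta^\circ|\le\varepsilon$, and, componentwise,
$$\log\theta=\log\theta^\circ+w/\theta^\circ+\rho(w),\qquad\rho\ \text{is }\varepsilon\text{-Lipschitz}.\tag{6}$$

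Condition successively on finer dyadic subcubes and longer histories. The conditional probability of $E$ converges almost surely to its indicator. Hence some subcube and some history of length $k_0\ge1$ give $E$ conditional probability greater than $1-\delta$. We work under this conditional law.

The likelihood of any history is a product of $n$ factors, the $i$th of which depends only on $b_i$. Therefore the $b_i$ are still independent, with bounded densities.

*Step 2: Stopping without losing independence.* Let $x(k)$ be the Euclidean projection of $q(k)$ onto $X$, and define
$$z_i(k)=|p_i(k)-x_i(k)|^2+|F_i(x(k))+b_i|^2 .$$
This is a function of $b_i$ and the history. Since $F(\theta)+b=0$, (1) and the choice of $X$ give
$$\kappa(k)\le C\sum_iz_i(k),\qquad z_i(k)\le C\big(\kappa(k)+|q(k)-\theta|^2\big).$$
By (3) and (4), there is a constant $A$, independent of $\varepsilon$ and $\delta$, such that for all large $K$ the following hold together with probability at least $1-\delta$:
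$$D(K)\le c\log K,\qquad |q(K)-\theta|\le r_K,\qquad\max_i\sum_{k=k_0}^{K-1}z_i(k)\le A\log K.\tag{7}$$

Fix such a $K$. Sums over $k$ now run from $k_0$ to $K-1$. Let $\chi_k$ indicate that $\sum_{l=k_0}^kz_i(l)\le A\log K$ for every $i$. Then $\sum_k\chi_k\kappa(k)\le C\log K$ on every path, so
$$\bar D:=\mathbf E\sum_k\chi_k\kappa(k)\le(c+C\delta)\log K.\tag{8}$$

Let $\mathcal F_k$ be generated by the actions before stage $k$ and by $\chi_{k_0},\dots,\chi_k$, where $\chi_K=\chi_{K-1}$. Write $\mathbf E_k=\mathbf E[\,\cdot\mid\mathcal F_k]$. Given the actions, the event $\chi_k=1$ restricts each $b_i$ separately. Thus *on $\{\chi_k=1\}$, the $b_i$ are conditionally independent given $\mathcal F_k$.*

*Step 3: The information revealed.* Define
$$\bar p(k)=\mathbf E_kp(k),\qquad\iota_k=\mathbf E_k\mathrm{KL}(p(k)\|\bar p(k)),\qquad\bar I=\mathbf E\sum_k\chi_k\iota_k .$$
Consider the stopped transcript $W=(\chi_k,\chi_ka(k))_k$. On $\{\chi_k=1\}$, $\iota_k$ is the mutual information between $b$ and $a(k)$ conditional on $\mathcal F_k$. The sequence $(\chi_k)$ is identically one with probability at least $1-\delta$, and otherwise takes at most $K$ values. Its entropy is therefore at most $\log2+\delta\log K$. The chain rule for mutual information gives
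$$I(b;W)\le\bar I+\log2+\delta\log K.$$

Let $\Gamma$ be the event that all $\chi_k=1$ and $|q(K)-\theta(b)|\le r_K$. It is determined by $(b,W)$, and has probability at least $1-\delta$ by (7). Under the product of the laws of $b$ and $W$, its probability is $O(r_K^d)$, because $b$ has a bounded density. Data processing applied to the indicator of $\Gamma$ gives
$$I(b;W)\ge(1-\delta)\,d\log(1/r_K)-O(1).$$
Consequently,
$$\bar I\ge\big(\tfrac d2-C\delta-o(1)\big)\log K.\tag{9}$$

*Step 4: The cost of one stage.* Work on $\{\chi_k=1\}$, and let a tilde denote subtraction of the conditional mean $\mathbf E_k$. Write $L=\log\theta$. By conditional independence and orthonormality,
$$\nu_k:=\sum_{i,r}\mathbf E_k\tilde y_{ir}^2=\mathbf E_k\|\tilde w\|^2.$$
Expanding the definition of $\kappa$ gives the identity
$$\mathbf E_k\kappa(k)=\iota_k+\bar p^T(\log\bar p-\mathbf E_kL)-\mathbf E_k[\tilde p^T\tilde L].$$

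Apply $u(\log u-t)\ge u-e^t$ to each component of the middle term. The components of $\bar p$ and of $e^L$ have the same sum, so this term is at least
$$\sum_{i,\ell}\big(\mathbf E_ke^{L_i^\ell}-e^{\mathbf E_kL_i^\ell}\big)\ge\frac{1-C\varepsilon}2\sum_{i,\ell}(\theta^\circ)_i^\ell\,\mathbf E_k(\tilde L_i^\ell)^2\ge\frac{1-C\varepsilon}2\,\nu_k .$$
The first inequality is Taylor's formula. The second uses (6), which gives $\mathbf E_k|\tilde\rho|^2\le C\varepsilon^2\nu_k$.

The same bound and Pinsker's inequality give
$$\mathbf E_k[\tilde p^T\tilde L]\le\mathbf E_k\langle\tilde p,\tilde w\rangle+C\varepsilon(\iota_k+\nu_k).$$
Thus, for a constant $\omega=1-C\varepsilon>0$,
$$\mathbf E_k\kappa(k)\ge\omega\big(\iota_k+\tfrac12\nu_k\big)-\mathbf E_k\langle\tilde p,\tilde w\rangle.\tag{10}$$

*Step 5: The largest possible saving.* Define
$$g_{ir}(k)=\langle\mathbf v^{a(k)}-\theta^\circ,P_ie_{ir}\rangle,\qquad\zeta_{ir}(k)=\mathbf E_{k+1}y_{ir}-\mathbf E_ky_{ir}.$$
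On $\{\chi_k=1\}$, $y_{ir}$ is conditionally independent of $p_j(k)$ for $j\ne i$. Also, $g_{ir}(k)$ is $\mathcal F_{k+1}$-measurable. With $k'=k-k_0+1$, it follows that
$$\begin{aligned}\mathbf E_k\langle\tilde p,\tilde w\rangle&=\sum_{i,r}\mathbf E_k[\tilde y_{ir}\langle\tilde p,P_ie_{ir}\rangle]=\sum_{i,r}\mathbf E_k[\tilde y_{ir}g_{ir}]=\sum_{i,r}\mathbf E_k[\zeta_{ir}g_{ir}]\\&\le\frac{\omega k'}2\mathbf E_k|\zeta(k)|^2+\frac1{2\omega k'}\mathbf E_k|g(k)|^2 .\end{aligned}\tag{11}$$

Martingale increments are orthogonal, so $\nu_l\ge\sum_{k\ge l}\mathbf E_l|\zeta(k)|^2$. Multiply by $\chi_l$, use $\chi_l\ge\chi_k$ for $k\ge l$, and sum over $l$. This gives
$$\mathbf E\sum_k\chi_k\nu_k\ge\mathbf E\sum_kk'\chi_k|\zeta(k)|^2.\tag{12}$$

If $a(k)$ were drawn from $\theta^\circ$, then by (2) the mean of $|g(k)|^2$ would be $\sum_{i,r}\|P_ie_{ir}\|^2=d-2c_A^\circ$. Therefore
$$\mathbf E_k|g(k)|^2\le d-2c_A^\circ+C\varepsilon+C\,\mathbf E_k|p(k)-\theta|.$$
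By Cauchy–Schwarz and (8),
$$\mathbf E\sum_k\chi_k|p(k)-\theta|/k'\le C\sqrt{\bar D}=o(\log K).$$

Now multiply (10) by $\chi_k$, take expectations, and sum. Using (11), (12), and then (9), we obtain
$$\bar D\ge\omega\bar I-\frac{d-2c_A^\circ+C\varepsilon+o(1)}{2\omega}\log K\ge\big(c_A^\circ-C\varepsilon-C\delta-o(1)\big)\log K.$$
For small $\varepsilon$ and $\delta$ and large $K$, this contradicts (8). Theorem 3.1 follows. ∎

### C. A Nearly Optimal Gradient Play

We now prove Theorem 3.2. Take $J$, $P_i$, $Q_i$, and the Fisher norm at the given equilibrium $\theta^\circ$. The map $B_0=\sum_iQ_iP_i$ sends each $T_i$ into $V_i$. In the Hilbert–Schmidt norm,
$$\|B_0-I\|_{\rm HS}^2=\sum_i\|(I-Q_i)P_i\|_{\rm HS}^2=2c_A^\circ .$$
Perturb $B_0$ to a map $B$ that sends each $T_i$ *onto* $V_i$ and satisfies $\|B-I\|_{\rm HS}^2\le2c_A^\circ+\varepsilon$. Then $H=-(JB)^{-1}$ is block diagonal, and $BHJ=-I$.

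The rule is
$$\begin{aligned}p_i(k)&=x_i(k)+H_iF_i(x(k)),\\x(k+1)&=\Pi_X\Big[x(k)+\frac1{k+1}B\big(\mathbf v^{a(k)}-x(k)\big)\Big].\end{aligned}\tag{13}$$
Here $x$ starts at $\theta^\circ$, and $\Pi_X$ is the Fisher projection onto a closed Fisher ball $X$ around $\theta^\circ$. Every player can compute $x(k)$, and $F_i$ involves only the actual utility of player $i$.

Let $\delta\in(0,1/4)$. Choose $X$ of radius at most $\delta$, and then a neighborhood of the given game, small enough that in each game of the neighborhood:

- $F$ has a zero $\theta$ in the interior of $X$;
- $\|BHF'(x)+I\|\le\delta$ on $X$;
- $x+HF(x)$ is a strategy profile for all $x\in X$.

Below, $C$ may depend on $B$ but not on $\delta$. Put $e(k)=x(k)-\theta$. Then $BHF(x(k))=-e(k)+u(k)$ with $\|u(k)\|\le\delta\|e(k)\|$. Since the projection is nonexpansive,
$$\mathbf E[\|e(k+1)\|^2\mid\text{past}]\le\Big(1-\frac{1-\delta}{k+1}\Big)\|e(k)\|^2+\frac C{(k+1)^2}.$$
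By supermartingale convergence, $\|e(k)\|$ converges and $\sum_k\|e(k)\|^2/(k+1)<\infty$ almost surely. Hence $e(k)\to0$ and $p(k)\to\theta$.

The projection is eventually inactive. From then on $(k+1)e(k+1)=ke(k)+u(k)+B\xi(k)$, so
$$e(k)=\frac{Bs(k)}k+\frac1k\sum_{l<k}u(l)+O(1/k).$$
Write $[f]_K=(\sum_{k=1}^K\|f(k)\|^2)^{1/2}$. Hardy's inequality gives
$$[e-Bs/k]_K\le2\delta[e]_K+O(1),$$
and hence $[e]_K\le C[s/k]_K+O(1)$. Since $p-\theta=(I-B^{-1})e+B^{-1}u$,
$$[p-\theta]_K\le[(B-I)s/k]_K+C\delta[s/k]_K+O(1).$$

By (2), the conditional covariance of $\xi(k)$ in the Fisher metric converges to within $C\delta$ of the identity. Lemma 2.1 now yields
$$\limsup\frac{D(K)}{\log K}\le\tfrac12\|B-I\|_{\rm HS}^2+C\delta\le c_A^\circ+\frac\varepsilon2+C\delta .$$
Taking $\delta$ and the neighborhood small proves part 1, by continuity of $c_A$.

For part 2, call a dyadic cube of games *good* if it lies in one of the neighborhoods just constructed. Assign a corresponding rule (13) to each good cube in advance. The players first use pure actions to announce successive dyadic approximations of their utility tables. They stop at the first good cube and start its rule. If the game has a regular equilibrium, this takes finitely many stages and adds $O(1)$ to the cost. ∎

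## IV. OPTIMAL LEARNING FROM UTILITY MEASUREMENTS

### A. Rewards That Reveal Actions

By running through all action profiles once in a fixed order, each player learns its own utility table. Suppose that $a_{-i}\mapsto U_i(a_i,a_{-i})$ is injective for every $i$ and $a_i$. The players can then read the actions from their rewards and run the rules of Theorem 3.2. The optimal constant is again $c_A$.

This fails when a player interacts with only some of the others, or when payoffs have ties. We next determine the effect of both features in a class of pairwise games.

### B. Special Case: Ring Structured Utility Functions

**Assumption 4.1:** Each player has $m$ actions, $\tau=0$, and
$$U_i(a)=M_i(a_i,a_{i+1}),$$
with indices modulo $n$. The map $T_{i+1}\to T_i$ obtained by applying $M_i$ and projecting onto $T_i$ is invertible.

Every non-smoothed two-player game with a regular equilibrium satisfies this assumption. In general, the assumption makes the equation $F(\theta)+b=0$ have a unique solution, in which $\theta_{i+1}$ is an invertible affine function of $b_i$ alone. Thus $V_i=T_{i+1}$, and
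$$c_A=\tfrac12n(m-1).$$

Let $\mathcal S_i^\ell$ be the partition of the actions of player $i+1$ into level sets of $M_i(\ell,\cdot)$. After playing $\ell$, player $i$ learns only which cell contains $a_{i+1}$. Bonuses do not change these partitions. For completely mixed $\theta$, define
$$\eta_i(\theta)=\max_{v\in T_{i+1},\ \|v\|_\theta=1}\ \sum_\ell\theta_i^\ell\sum_{S\in\mathcal S_i^\ell}\frac{v(S)^2}{\theta_{i+1}(S)}.\tag{14}$$
This is the squared maximal correlation at equilibrium between $a_{i+1}$ and $(a_i,U_i(a))$. It is positive because some row of $M_i$ is nonconstant. It is at most one by Cauchy–Schwarz, and equals one if no row has a tie. Set
$$c_U=\frac{(n-1)(m-1)}2\sum_{i=1}^n\frac1{\eta_i(\theta)}.\tag{15}$$

**Theorem 4.1:** *Fix a game $U$ satisfying Assumption 4.1 and a utility measurement rule. The players may in addition know their own utility functions. For almost every $b$ such that $U+b$ has a completely mixed equilibrium $\theta$,*
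$$\mathrm{Prob}\Big[p(k)\to\theta\ \text{ and }\ \liminf_{K\to\infty}\frac{D(K)}{\log K}<c_U\Big]=0.$$

**Theorem 4.2:** *For every $n$, $m$, and $\varepsilon>0$, there is a single utility measurement rule with the following property. In every game that satisfies Assumption 4.1 and has a completely mixed equilibrium $\theta$, almost surely,*
$$p(k)\to\theta\qquad\text{and}\qquad\limsup_{K\to\infty}\frac{D(K)}{\log K}\le(1+\varepsilon)c_U .$$

The factor $n-1$ has a simple source. Player $i$ knows what player $i+1$ should do, but only player $i-1$ is affected by its actions. The information must therefore travel the long way around the ring.

*1) Lower Bound Analysis:* To prove Theorem 4.1, draw $\theta_1,\dots,\theta_n$ independently and uniformly from $\Delta(m)$, and let $b$ be the corresponding bonuses. By Fubini's theorem, it suffices to prove the claim under the resulting joint law $\mathbf P$.

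Fix $i$, and let $S(k)\in\mathcal S_i^{a_i(k)}$ be the cell containing $a_{i+1}(k)$. Define
$$u(k)=\frac{p_{i+1}(k)(S(k))}{\theta_{i+1}(S(k))}-1,\qquad\Lambda_i(K)=\sum_{k<K}\log(1+u(k)).$$

We compare $\mathbf P$ with a law $\mathbf P'$ under which the ring is cut. At each stage, all actions other than $a_{i+1}(k)$ are drawn as before. The cell $S(k)$ is then drawn with probabilities $\theta_{i+1}(S)$. Finally, $a_{i+1}(k)$ is drawn from $p_{i+1}(k)$ conditioned on that cell, or arbitrarily within the cell if it has zero mass. On $K$-stage histories of positive $\mathbf P$-probability given $\theta$, the likelihood ratio of $\mathbf P$ to $\mathbf P'$ is $e^{\Lambda_i(K)}$.

Under $\mathbf P'$, the actions of player $i$ are functions of $\theta_{i+1}$ and of random numbers independent of $\theta$. The actions of player $i-1$ depend in addition on $\theta_i$. In general, for the $n-1$ players $j=i,i-1,\dots,i+2$, the frequency $q_j(K)$ depends on $\theta$ only through $\theta_{i+1},\theta_i,\dots,\theta_{j+1}$.

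Let $A_K=\{|q(K)-\theta|\le r_K\}$. On this event, $|q_j(K)-\theta_j|\le r_K$ for each of those $n-1$ players. Fix $\theta_{i+1}$ and the random numbers, and integrate in the order $\theta_{i+2},\theta_{i+3},\dots,\theta_i$. Each integration contributes at most $Cr_K^{m-1}$. Hence
$$\mathbf P[A_K,\ \Lambda_i(K)\le c\log K]\le K^c\,\mathbf P'[A_K]\le CK^cr_K^{(n-1)(m-1)}.$$
For $0<c<(n-1)(m-1)/2$, this is summable along $K=2^t$. By the Borel–Cantelli lemma and (4), almost surely every large dyadic $K$ satisfies
$$D(K)>\tfrac18(\log K)^2\qquad\text{or}\qquad\Lambda_i(K)>c\log K\ \text{ for all }i.\tag{16}$$

It remains to compare $\Lambda_i$ with the cost. Under $\mathbf P$, given $\theta$ and the past, $u(k)$ has mean
$$\psi(k)=\sum_\ell p_i^\ell(k)\sum_{S\in\mathcal S_i^\ell}\frac{\big(p_{i+1}(k)(S)-\theta_{i+1}(S)\big)^2}{\theta_{i+1}(S)}.$$
The conditional variances of $u(k)$ and $u(k)^2$ are at most $C\psi(k)$, with $C$ depending on $\theta$. On the event $p(k)\to\theta$, the conditional mean of $u(k)^2$ is $(1+o(1))\psi(k)$, and
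$$\log(1+u(k))=u(k)-\big(\tfrac12+o(1)\big)u(k)^2.$$
By (14), on the same event, $\psi(k)\le(2\eta_i+o(1))\,\mathrm{KL}(p_{i+1}(k)\|\theta_{i+1})$. The martingale strong law therefore gives, for every $\delta>0$,
$$\Lambda_i(K)\le(\eta_i+\delta)D_{i+1}(K)+O(1).$$

Together with (16), this yields $\liminf D(K)/\log K\ge c\sum_i(\eta_i+\delta)^{-1}$ along dyadic $K$. Since $D$ is nondecreasing, the same holds along all $K$. Let $\delta\to0$ and $c\to(n-1)(m-1)/2$. ∎

*2) Upper Bound Analysis:* The rule for Theorem 4.2 has a finite startup phase. Afterwards, the players relay binary digits of $\theta$ through vanishing perturbations of their strategies. Fix a small $\delta>0$.

*Startup.* The players run through all action profiles. Player $i$ thereby learns $M_i$, and hence its partitions and $\theta_{i+1}$.

Player $i+1$ can send an error-free bit to player $i$ as follows. The receiver holds each of its actions for a block of $m$ stages. The sender either keeps one action throughout or runs through all its actions in each block. The receiver's reward varies within some block exactly in the second case. Relaying such bits gives an error-free broadcast.

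The players broadcast their partitions. They then broadcast successive binary digits of the first $m-1$ coordinates of each $\theta_j$. After $L$ digits, all know a closed cube $X\ni\theta$ of side $2^{-L}$ in these coordinates.

They stop as soon as $X$ consists of completely mixed profiles and there exist vectors $v_{i+1}\in T_{i+1}$ and functions $g_i(\ell,S)$ such that, for all $i$ and all $x\in X$,
$$\begin{gathered}\|v_{i+1}\|_x^2\le\frac{1+\delta}{\eta_i(x)},\qquad\sum_\ell x_i^\ell\sum_{S\in\mathcal S_i^\ell}v_{i+1}(S)g_i(\ell,S)\ge1-\delta,\\\sum_\ell x_i^\ell\sum_{S\in\mathcal S_i^\ell}x_{i+1}(S)g_i(\ell,S)^2\le1+\delta.\end{gathered}\tag{17}$$
One such choice is fixed in advance for each possible cube and list of partitions.

The startup terminates. Indeed, take a maximizer in (14), scaled so that $\|v_{i+1}\|_\theta^2=1/\eta_i(\theta)$, and put $g_i(\ell,S)=v_{i+1}(S)/\theta_{i+1}(S)$. At $x=\theta$ both sums in (17) equal one. By continuity, (17) holds on all sufficiently small cubes containing $\theta$.

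*Epochs.* Player $j$ keeps an estimate $x_j$ of $\theta_j$ as a table of digits. The first $L$ digits are correct and are never changed, so $x\in X$ at all times. The other digits start at zero.

Epoch $t\ge t_0$ consists of $n(n-1)$ slots, each of $N_t=4^{t^2}$ stages. In this epoch, player $j$ forms a packet containing the digits of $\theta_{j+1}$ in positions
$$1,\dots,\lceil\sqrt t\,\rceil\qquad\text{and}\qquad t^2+1,\dots,(t+1)^2 .$$
A packet has $R_t=(2+o(1))(m-1)t$ bits. It is decoded and forwarded along $j\to j-1\to\dots\to j+1$, using one slot per link. Each link is thus used $n-1$ times. At the end of the epoch, player $j+1$ writes the received digits beyond position $L$ into its table.

*One slot.* Assign to the $2^{R_t}$ possible packets distinct nonconstant rows of the Sylvester–Hadamard matrix of order $N_t$. These rows have entries $\pm1$, are mutually orthogonal, and sum to zero. Define $\alpha_t>0$ by
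$$N_t\alpha_t^2=\frac{1+3\delta}{(1-2\delta)^2}\,2R_t\log2 .$$
To send the packet with row $h$, player $i+1$ uses the strategy $x_{i+1}+\alpha_th(k)v_{i+1}$ at the $k$th stage of the slot. Every other player $j$ uses $x_j$. The index $t_0$ is chosen from the public startup data so that these are valid strategies and $2^{R_t}<N_t$ for all $t\ge t_0$.

Player $i$ selects the assigned row $h'$ that maximizes
$$Z(h')=\sum_kh'(k)\,g_i(a_i(k),S(k)).$$
Given the history at the start of the slot, the summands are independent and bounded. By (17), their variances are at most $1+\delta+o(1)$. The mean of $g_i(a_i(k),S(k))$ is a constant plus $\alpha_th(k)\mu$, where $\mu\ge1-\delta$. Thus $Z(h)$ has mean at least $(1-\delta)N_t\alpha_t$, while every other $Z(h')$ has mean zero.

Bernstein's inequality states that a sum of independent centered variables, bounded by $M$ and of total variance at most $V$, is at least $y$ with probability at most $\exp(-y^2/(2V+2My/3))$. Compare every $Z(h')$ with the threshold $(1-2\delta)N_t\alpha_t$. Since $\alpha_t\to0$, the probability of a decoding error is at most
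$$2^{R_t}\exp\Big(-\frac{(1-2\delta)^2N_t\alpha_t^2}{2(1+\delta+o(1))}\Big)+\exp\Big(-\frac{\delta^2N_t\alpha_t^2}{2(1+\delta+o(1))}\Big).$$
Both terms decay exponentially in $t$, regardless of earlier errors. Almost surely, only finitely many errors occur.

*Cost.* Every fixed digit is eventually resent in the first part of the packets, so all errors are eventually repaired. Hence, in every sufficiently late epoch, the first $t^2$ digits are correct and
$$|x-\theta|\le CN_t^{-1/2}=o(\alpha_t).$$
In particular, $p(k)\to\theta$. A slot in which player $i+1$ transmits then costs
$$\big(\tfrac12+o(1)\big)N_t\alpha_t^2\|v_{i+1}\|_\theta^2+O(1)\le\big(1+C\delta+o(1)\big)\frac{R_t\log2}{\eta_i(\theta)},$$
where $C$ is an absolute constant. Summing over slots and epochs, the cost through epoch $t$ is at most
$$(1+C\delta+o(1))\,c_U\,t^2\log4.$$
A stage $K$ in epoch $t>t_0$ satisfies $\log K\ge(t-1)^2\log4$. Choosing $C\delta\le\varepsilon$ completes the proof. ∎

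### C. Comparison with Derivative Action

Under Assumption 4.1, the ratio of the optimal constants is
$$\frac{c_U}{c_A}=(n-1)\cdot\frac1n\sum_i\frac1{\eta_i}.$$
It equals one exactly when $n=2$ and $\eta_1=\eta_2=1$.

Consider $M_1=-I$ and $M_2=\dots=M_n=I$, with small bonuses. The Jacobian satisfies $J^n=-I$, so its eigenvalues lie on the unit circle and differ from $1$. The stability condition of [1, Theorem 3.2] therefore holds with gain $\gamma=1$. By [1, Theorems 3.3 and 4.2], derivative action gradient play converges with positive probability under either kind of measurement.

At $b=0$, the equilibrium is uniform and $\mathcal S_i^\ell$ consists of $\{\ell\}$ and its complement. The sum in (14) equals $\frac m{m-1}|v|^2$, whereas $\|v\|_\theta^2=m|v|^2$. Hence $\eta_i=1/(m-1)$, and
$$\frac{c_U}{c_A}\longrightarrow(n-1)(m-1)\qquad\text{as }b\to0.$$
The gap is thus unbounded even for two players. The same calculation gives $c_A=2$ and $c_U=4$ at Shapley's $3\times3$ game.

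The proof of Theorem 4.1 also applies when all the partitions are replaced by singletons. It then covers every rule in which player $i$ observes only itself and player $i+1$, and gives the lower bound $(n-1)c_A$. Action measurement derivative action gradient play is such a rule on a ring. For almost every bonus, its cost on paths converging to $\theta$ is therefore asymptotically at least $n-1$ times the optimum. It ignores the actions of players who do not affect the reward, and rule (13) gains by using them.

## V. CONCLUDING REMARKS

The equivalence in [1] preserves local stability, but it does not extend to the best attainable speed. For regular completely mixed equilibria, we have found the optimal constant under action measurements. Under utility measurements, we have found it when rewards reveal all actions, and for convergent play in non-smoothed two-player and ring games. The rule of Theorem 4.2 is a communication protocol whose purpose is to show sharpness.

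Three questions remain: 1) the utility measurement constant for general interaction graphs and for smoothed games, 2) the effect of noise in the rewards, and 3) whether a rule as simple as derivative action can approach $c_U$.
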